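# Ball Covariance Fails to Characterize Independence in Every Infinite-Dimensional Banach Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ball Covariance was designed to measure dependence between random objects in Banach spaces. The published proofs that it vanishes only under independence restrict the joint distribution. We show that some restriction is necessary in every infinite-dimensional space. (i) For any two infinite-dimensional Banach spaces, there is a compactly supported distribution under which the two objects share a fair binary label, yet their distances from each point of the joint support are independent. Ball Covariance is then zero for every weight, and the permutation test with unit weights is inconsistent at every level. (ii) If both spaces are finite-dimensional, zero Ball Covariance always implies independence. Hence, for two objects in the same separable Banach space, Ball Covariance characterizes independence if and only if the space is finite-dimensional. (iii) Every infinite-dimensional Banach space carries two mutually singular probability measures that agree on all balls centered in the support of the first. The construction requires infinitely many exact equalities between distances in an arbitrary norm, which we obtain from Carlsson's solution of the Segal conjecture. Pairs consisting of one finite-dimensional and one infinite-dimensional space are not classified.

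**KEYWORDS:** Ball covariance; Banach space; Borsuk–Ulam theorem; Dvoretzky's theorem; Test of independence.

## 1. Introduction

Curves, images and shapes are often compared only through a distance, so measures of dependence that use nothing else are valuable. Distance covariance (Székely, Rizzo, and Bakirov 2007) is the best known. Lyons (2013) showed that its ability to characterize independence is governed by strong negative type, which many Banach spaces lack.

Pan et al. (2020) proposed Ball Covariance to remove this geometric restriction. Like the statistic of Heller, Heller, and Gorfine (2013), it takes one observation as a center and asks whether the two distances from that center are dependent. Their abstract announces that Ball Covariance vanishes exactly under independence in separable Banach spaces. Their Theorem 2.1.1 assumes either finite dimension and a product support, or a mixture of a discrete law and a law with a continuous density relative to a Gaussian measure. The related results of Wang et al. (2024) also impose geometric and distributional conditions. These results do not say in which Banach spaces the characterization holds for all distributions.

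The classical theory of measures on balls does not decide this. Preiss and Tišer (1991) proved that balls determine measures in every separable Banach space, but they allow centers outside the support. Davies (1971) constructed a compact metric space with two distinct probability measures that agree on all balls. Embedded in $C[0,1]$, these measures give a dependent pair with zero Ball Covariance. That argument cannot work in every space, because no such metric space embeds isometrically in a Hilbert space (van Delft 2026).

In this article, we prove that the characterization fails in every infinite-dimensional Banach space, with its given norm. We first observe that a one-sided form of Davies's phenomenon is enough: the measures need only agree on balls centered in one of their supports. We construct such measures on a tree, using points that are close to many branches at once, as in Davies (1971) and Preiss (1983).

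The main work is to realize the required distances exactly in an arbitrary norm. For finite configurations, Brass (1999), Dekster (2000) and Shkarin (2004) used topological arguments to correct the approximate embeddings supplied by Dvoretzky's theorem. Our configuration has infinitely many scales, and adjustments at a small scale may give no control over distances at a large one. We therefore enlarge the configuration until it has a large group of symmetries, and force the equalities by a Borsuk–Ulam theorem for towers of finite 2-groups. The link between the Segal conjecture and Borsuk–Ulam theorems for a single group appears in Bartsch (1992). Dol'nikov and Karasev (2011) applied such theorems to problems of Dvoretzky type.

Section 2 states the main results and reduces the counterexample to an embedding theorem. Section 3 treats the permutation test, and Section 4 concludes. The longer proofs are in the appendix.

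## 2. Ball Covariance and Dimension

### 2.1. The Independence-Zero Equivalence Property

Let $\mathscr X$ and $\mathscr Y$ be separable real Banach spaces. The counterexamples extend to nonseparable spaces by passing to a subspace. Let $(X,Y)$ have Borel law $\theta$ with marginals $\mu$ and $\nu$. Write $S_\theta$ for the support of $\theta$ and $\bar B(x,r)$ for a closed ball. For $w=(x,y)$ and $w'=(x',y')$, put
$$R(w,w')=\bar B(x,\|x-x'\|)\times\bar B(y,\|y-y'\|).$$

**Definition 2.1.1** (Pan et al. 2020). For positive weights $\omega=(\omega_1,\omega_2)$,
$$\mathbf{BCov}^2_\omega(X,Y)=\iint\{(\theta-\mu\otimes\nu)(R(w,w'))\}^2\,\omega_1(x,x')\omega_2(y,y')\,\theta(dw)\,\theta(dw').$$

Whether this quantity vanishes does not depend on the weights. Our main result is the following.

**Theorem 2.1.1 (Failure in infinite dimension).** Suppose that $\mathscr X$ and $\mathscr Y$ are both infinite-dimensional. There is a compactly supported $\theta$ with the following properties.

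(a) For some Borel sets $A$ and $A'$, the events $\{X\in A\}$ and $\{Y\in A'\}$ coincide almost surely and have probability $1/2$.

(b) For every $(x,y)\in S_\theta$, the variables $\|X-x\|$ and $\|Y-y\|$ are independent.

In particular, $X$ and $Y$ are dependent, and $\mathbf{BCov}_\omega(X,Y)=0$ for every $\omega$.

The complementary statement is easier and is proved in Appendix B.

**Proposition 2.1.1.** If $\mathscr X$ and $\mathscr Y$ are both finite-dimensional, then $\mathbf{BCov}_\omega(X,Y)=0$ implies $\theta=\mu\otimes\nu$.

**Corollary 2.1.1.** Ball Covariance characterizes independence among all distributions on $\mathscr X\times\mathscr X$ if and only if $\dim\mathscr X<\infty$.

**Remark 2.1.1.** Property (b) holds for all pairs of radii. Thus changing the weights, the distribution of the radii, or the comparison between the two distances cannot repair the measure, as long as the center is drawn from $\theta$. In particular, the population contingency tables of Heller, Heller, and Gorfine (2013) show no association.

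### 2.2. Measures That Agree on Balls Centered in One Support

A *node* of length $n\ge0$ is a word $(v_1,\ldots,v_n)$ with $v_k\in\{1,\ldots,k^2\}$. Let $V$ be the set of nodes, and let $K$ be the set of infinite words of this form, called *branches*. Write $z|n$ for the first $n$ letters of $z$, and $|x\wedge z|$ for the length of the longest common initial segment of $x$ and $z$. Write $z\prec x$ if the node $z$ is an initial segment of the branch $x$. Define
$$\iota(x,z)=|x\wedge z|+I(z\prec x),\qquad x\in K,\ z\in K\cup V.$$

Put $p_n=(n!)^{-2}$. Let $P_0$ be the law on $K$ of independent uniform letters. Let $Q_0$ give mass $p_n/\{(n+1)(n+2)\}$ to each node of length $n$. There are $1/p_n$ such nodes, so $Q_0$ is a probability measure.

**Lemma 2.2.1.** For every $x\in K$, the function $\iota(x,\cdot)$ has the same distribution under $P_0$ and $Q_0$.

*Proof.* Let $n\ge1$. Clearly $P_0\{\iota(x,\cdot)\ge n\}=p_n$. The nodes with $\iota(x,\cdot)\ge n$ are those beginning with $x|n$, together with $x|(n-1)$. Their mass is
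$$p_n\sum_{j\ge n}\frac1{(j+1)(j+2)}+\frac{p_{n-1}}{n(n+1)}=\frac{p_n}{n+1}+\frac{np_n}{n+1}=p_n.\qquad\square$$

The next theorem is the core of the article and is proved in Appendix A.

**Theorem 2.2.1 (Exact distances).** For every infinite-dimensional Banach space $\mathscr X$, there are $\gamma\in(0,1)$ and a map $f:K\cup V\to\mathscr X$ with relatively compact range such that
$$\|f(x)-f(z)\|=\gamma^{\iota(x,z)}\qquad\text{for all }x\in K,\ z\in K\cup V.\tag{1}$$

**Theorem 2.2.2.** Every infinite-dimensional Banach space carries compactly supported probability measures $P$ and $Q$ such that $Q$ is discrete, $Q(S_P)=0$, and
$$P(\bar B(x,r))=Q(\bar B(x,r))\qquad\text{for all }x\in S_P,\ r\ge0.$$

*Proof.* Let $P$ and $Q$ be the images of $P_0$ and $Q_0$ under $f$. By (1), $f$ is continuous on the compact set $K$, so $S_P=f(K)$. Also by (1), $f(V)$ is disjoint from $f(K)$. The equality on balls follows from Lemma 2.2.1. $\square$

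*Proof of Theorem 2.1.1.* Take such measures $P,Q$ on $\mathscr X$ and $P',Q'$ on $\mathscr Y$, and set
$$\theta=\tfrac12\,(P\otimes Q'+Q\otimes P').\tag{2}$$
Part (a) holds with $A=S_P$ and $A'=\mathscr Y\setminus S_{P'}$.

If $(x,y)\in S_\theta$, then $x\in S_P$ or $y\in S_{P'}$. In the first case, every ball $B$ centered at $x$ satisfies $P(B)=Q(B)=\mu(B)$. Hence, for every Borel set $C$,
$$\theta(B\times C)=\mu(B)\cdot\tfrac12\{Q'(C)+P'(C)\}=\mu(B)\nu(C).$$
Thus $\|X-x\|$ is independent of $Y$. The second case is symmetric. $\square$

## 3. Test of Independence

### 3.1. Asymptotic Power of the Permutation Test

Let $W_i=(X_i,Y_i)$, $i=1,\ldots,n$, be iid from $\theta$, with empirical measure $\theta_n$ and empirical marginals $\mu_n,\nu_n$. With unit weights, the test statistic is
$$T_n=n\,\mathbf{BCov}_n^2=\frac1n\sum_{i,j=1}^n\{(\theta_n-\mu_n\otimes\nu_n)(R(W_i,W_j))\}^2 .$$
Let $\hat c_n$ be the $(1-\alpha)$-quantile of $T_n$ over all permutations of $Y_1,\ldots,Y_n$. The permutation test of level $\alpha$ rejects only if $T_n\ge\hat c_n$.

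When both spaces are finite-dimensional, Proposition 2.1.1 and Theorem 2.3.1 of Pan et al. (2020) give $T_n\to\infty$ almost surely under every alternative. Under the alternative (2), the statistic has the same order as under independence.

**Theorem 3.1.1.** Let $\mathscr X$ and $\mathscr Y$ be infinite-dimensional and let $\theta$ be given by (2). Then $T_n$ converges in distribution to a finite random variable, and for every $\alpha\in(0,1)$,
$$\limsup_{n\to\infty}\Pr(T_n\ge\hat c_n)<1.$$

## 4. Conclusion

For two random objects in the same separable Banach space, Ball Covariance has the independence-zero equivalence property exactly when the space is finite-dimensional. No smoothness or convexity of the norm can replace finite dimension. Assumptions on the distribution, such as those of Pan et al. (2020), are therefore unavoidable in infinite dimension. Methods that combine distances to many centers, such as that of Tan, Li, and Xue (2026), are not subject to our argument.

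We have not classified the case in which only one space is infinite-dimensional. Davies's example shows that failure can occur there, but our construction needs infinite dimension on both sides.

## Appendix A. Proof of Theorem 2.2.1

Throughout, $\mathscr X$ is infinite-dimensional and $|\cdot|$ denotes a Euclidean norm.

### A.1. Almost Euclidean Subspaces

**Lemma A.1.1.** There is a norm $\varphi$ on $\ell^1$, depending only on $\mathscr X$, with the following properties.

(a) We have $\max_j|a_j|\le\varphi(a)\le\sum_j|a_j|$, and inserting zeros into $a$ does not change $\varphi(a)$.

(b) Given $\gamma\in(0,1)$, integers $d_n\ge1$ and numbers $\delta_m>0$, there are linear maps $A_n:\mathbb R^{d_n}\to\mathscr X$ of norm at most 2 such that, for all $m\ge1$ and all vectors with $|y_n|\le2\gamma^n$,
$$\Big|\,\Big\|\sum_{n\ge m}A_ny_n\Big\|-\varphi(|y_m|,|y_{m+1}|,\ldots)\Big|\le\delta_m .$$

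*Proof.* By the theorem of Dvoretzky (1961), $\mathscr X$ has an $i$-dimensional $(1+1/i)$-Euclidean subspace for each $i$. Corollary 7 of Odell, Rosenthal, and Schlumprecht (1993) lets us pass to a subsequence and to further subspaces $F_i$, with $\dim F_i\to\infty$, for which the following holds. There is a norm $\varphi$ on finitely supported sequences, invariant under changes of sign, such that for every $\ell$ and $\epsilon>0$ there is $i_0(\ell,\epsilon)$ with
$$\Big|\,\Big\|\sum_{j=1}^\ell a_jx_j\Big\|-\varphi(a_1,\ldots,a_\ell)\Big|<\epsilon\tag{3}$$
whenever $i_0\le i_1<\cdots<i_\ell$, each $x_j$ is a unit vector of $F_{i_j}$, and $|a_j|\le1$. Part (a) follows from (3) and sign invariance, and $\varphi$ extends to $\ell^1$.

For (b), choose $\ell_m\ge m$ with $\sum_{n>\ell_m}2\gamma^n\le\delta_m/10$. Choose $\epsilon_n\in(0,1]$ with $\sum_{n\ge m}2\gamma^n\epsilon_n\le\delta_m/10$ for all $m$. Take increasing indices $i_n\ge i_0(\ell_n,\delta_n/10)$ so large that there are linear maps $A_n:\mathbb R^{d_n}\to F_{i_n}$ with $|y|\le\|A_ny\|\le(1+\epsilon_n)|y|$.

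Truncating both expressions in (b) at $\ell_m$ costs at most $3\delta_m/10$. Applying (3) to the coefficients $\|A_ny_n\|\le4$ costs at most $4\delta_m/10$. Replacing those coefficients by $|y_n|$ costs at most $\delta_m/10$. $\square$

### A.2. A Borsuk–Ulam Theorem for Towers of 2-Groups

The essential feature of the next lemma is that each parameter space $E_n$ is fixed once and works for every later depth $N$.

**Lemma A.2.1.** Let $1=G_0\leftarrow G_1\leftarrow G_2\leftarrow\cdots$ be surjections of finite 2-groups, and let $H_n$ be the kernel of $G_n\to G_{n-1}$. Let $U_n$ be a finite-dimensional real representation of $G_n$ with no nonzero $H_n$-fixed vector. Then there are finite free $G_n$-CW complexes $E_n$ with the following property. For every $N$, every finite $G_N$-set $\mathcal I$, and every continuous $G_N$-equivariant map
$$(F,\Lambda):E_1\times\cdots\times E_N\times[-1,1]^{\mathcal I}\to(U_1\oplus\cdots\oplus U_N)\times[-1,1]^{\mathcal I},$$
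there is a point $(e,h)$ with $F(e,h)=0$ and $\Lambda(e,h)=h$.

*Proof.* For a finite group $G$, a finite $G$-CW complex $Z$ and a real representation $U$, let
$$\pi_G^U(Z)=\operatorname{colim}_{W}\,[Z_+\wedge S^W,S^{U\oplus W}]^G$$
be the equivariant stable cohomotopy group. Here $W$ runs over real representations, $S^W$ is the one-point compactification, and $Z_+$ is $Z$ with a disjoint base point. The *Euler class* in this group is represented by $(z,w)\mapsto(0,w)$. The group is a module over the Burnside ring $A(G)$, whose augmentation ideal we denote by $\mathfrak a$.

Let $E^dG$ be the $d$-fold join of $G$, a finite free complex. We use the Segal conjecture (Carlsson 1984) in the form proved by Adams et al. (1988): the projections $Z\times E^dG\to Z$ induce an isomorphism of pro-groups
$$\{\pi_G^U(Z)/\mathfrak a^r\}_r\longrightarrow\{\pi_G^U(Z\times E^dG)/\mathfrak a^r\}_{r,d}.\tag{4}$$

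If $G$ is a 2-group, then $\mathfrak a^r\subset2A(G)$ for large $r$. Indeed, counting the fixed points of subgroups embeds $A(G)$ in a ring $\mathbb Z^c$, the image contains $|G|\mathbb Z^c$, and all counts of an element of $\mathfrak a$ are even. Tensoring (4) with $\mathbb Z/2$ therefore shows that, for some $d$,
$$\pi_G^U(Z)/2\longrightarrow\pi_G^U(Z\times E^dG)/2\quad\text{is injective}.\tag{5}$$

Put $Z_n=E_1\times\cdots\times E_n$ and $U^{(n)}=U_1\oplus\cdots\oplus U_n$. We choose $E_n$ inductively so that the Euler class $\chi_n\in\pi_{G_n}^{U^{(n)}}(Z_n)$ is not divisible by 2. For $n=0$, this class is $1\in\mathbb Z$.

Suppose that $\chi_{n-1}$ is not divisible by 2. The group $H_n$ acts trivially on $Z_{n-1}$, and its fixed subspace in $U^{(n)}$ is $U^{(n-1)}$. Restricting maps to $H_n$-fixed points thus gives a homomorphism
$$\pi_{G_n}^{U^{(n)}}(Z_{n-1})\longrightarrow\pi_{G_{n-1}}^{U^{(n-1)}}(Z_{n-1})$$
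that sends the Euler class to $\chi_{n-1}$. So the Euler class on the left is not divisible by 2. By (5), neither is its pullback $\chi_n$, if we take $E_n=E^dG_n$ with a suitable $d$.

Now suppose that $(F,\Lambda)$ has no point of the required kind. Let $\operatorname{cl}:\mathbb R^{\mathcal I}\to[-1,1]^{\mathcal I}$ truncate each coordinate. The equivariant map
$$\Theta(e,w)=\big(F(e,\operatorname{cl}w),\;w-\Lambda(e,\operatorname{cl}w)\big)$$
has no zero on $Z_N\times\mathbb R^{\mathcal I}$. It differs from $(e,w)\mapsto(0,w)$ by a bounded map. The linear homotopy between them therefore extends to the one-point compactifications, so $\Theta$ represents $\chi_N$. But the complement of $0$ in the target sphere contracts equivariantly to the point at infinity. Hence $\chi_N=0$, a contradiction. $\square$

### A.3. An Exact Embedding

Let $\Omega_1,\Omega_2,\ldots$ be finite probability spaces. Put $\Gamma_k=\{-1,1\}^{\Omega_k}$, a group under pointwise multiplication, and let
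$$\Gamma=\prod_{k\ge1}\Gamma_k,\qquad\Sigma_n=\Gamma_1\times\cdots\times\Gamma_n.$$
For $g,g'$ in $\Gamma$ or in $\Sigma_n$, let $m=m(g,g')$ be the first index at which they differ, with $m=\infty$ if they are equal. By convention, $g_k\equiv1$ for $k\le0$.

Fix an integer $L\ge1$ and numbers $\tau,\gamma\in(0,1)$. Define
$$c_n(g,g')=(1-\tau)\,I(m\ge n-2L)\,\mathbb E(g_{n-L}\,g'_{n-L})+\tau\,I(m>n),\tag{6}$$
$$t_n(g,g')=\gamma^n\{1-c_n(g,g')\}^{1/2},\qquad D(g,g')=\varphi(t_1,t_2,\ldots).$$
The function $c_n$ depends only on the first $n$ coordinates. As a matrix indexed by $\Sigma_n$, it has unit diagonal. Its eigenvalues are at least $\tau$, because its first term is an entrywise product of positive semidefinite matrices and its second is $\tau$ times the identity.

For $g\ne g'$, we have $t_n=0$ when $n<m$, and the whole sequence $(t_n)$ is determined by the first $m+L$ coordinates of $g$ and $g'$. Call the pair *adjustable* if replacing $t_{m+L}$ by zero strictly decreases $\varphi(t_1,t_2,\ldots)$.

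**Proposition A.3.1.** There is a continuous map $J:\Gamma\to\mathscr X$ such that $\|J(g)-J(g')\|=D(g,g')$ for every adjustable pair.

*Proof. Step 1: symmetries.* Let $G_n$ consist of the permutations of $\Sigma_n$ of the form
$$(\sigma s)_k=s_k\cdot b_k(s_1,\ldots,s_{k-L-1}),\qquad k=1,\ldots,n,$$
where the $b_k$ are arbitrary $\Gamma_k$-valued functions, constant when $k\le L+1$. These permutations are closed under composition, and their number is a power of 2. Restriction gives a surjection $G_n\to G_{n-1}$, whose kernel $H_n$ changes only the last coordinate.

The action preserves $m(s,s')$. It also preserves $s_ks'_k$ for $k\le m+L$. It therefore preserves the matrices $c_n$ and the function $D$.

Let $U_n$ be the space of real functions on
$$\{(s,s')\in\Sigma_n^2:\ m(s,s')<n-L\}$$
that sum to zero over $(s_n,s'_n)$ whenever the earlier coordinates are fixed. For such a pair, $b_n$ can take independently chosen values at $s$ and $s'$. Hence $H_n$ acts transitively on the choices of $(s_n,s'_n)$, and $U_n$ has no nonzero $H_n$-fixed vector. Let $E_n$ be given by Lemma A.2.1.

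*Step 2: a family of Euclidean configurations.* Put $d_n=|\Sigma_n|+\dim E_n+1$. The Stiefel manifold of linear isometries $\mathbb R^{\Sigma_n}\to\mathbb R^{d_n}$ is $(\dim E_n)$-connected. Since $E_n$ is free, induction over its cells gives a continuous family of such isometries $O_n(e)$, $e\in E_n$, with
$$O_n(\sigma e)=O_n(e)\sigma^{-1}.$$

Let $\mathcal I_n$ be the set of unordered pairs in $\Sigma_n$ with $m(s,s')=n-L$, and put $\kappa_n=\tau/|\Sigma_n|$. For $h\in[-1,1]^{\mathcal I_n}$, obtain $C_n(h)$ from $c_n$ by subtracting $\kappa_nh_{\{s,s'\}}$ from the entries $(s,s')$ and $(s',s)$, for each pair in $\mathcal I_n$. The perturbation has operator norm less than $\tau$, so $C_n(h)$ is positive definite.

With $\mathbf 1_s$ denoting a coordinate vector, set
$$y_n(s)=2^{-1/2}\gamma^n\,O_n(e)\,C_n(h)^{1/2}\,\mathbf 1_s .$$
This vector depends continuously on $(e,h)$. It is unchanged when $\sigma$ acts simultaneously on $e$, $h$ and $s$. Moreover,
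$$|y_n(s)|\le\gamma^n,\qquad|y_n(s)-y_n(s')|=\gamma^n\{1-C_n(h)(s,s')\}^{1/2}.\tag{7}$$

*Step 3: choice of subspaces.* Consider an adjustable pair with first difference $m$, and put $n=m+L$. Let $D^\pm$ be the value of $\varphi(t_1,t_2,\ldots)$ after $t_n$ is replaced by $\gamma^n(1-c_n\pm\kappa_n)^{1/2}$. As a function of this coordinate, $\varphi$ is convex and is smaller at $0$ than at $t_n$. Hence
$$D^-<D<D^+.$$
For each $m$, only finitely many such triples occur. Choose $\delta_m>0$ so that $2\delta_m$ is smaller than all their gaps $D-D^-$ and $D^+-D$. Take the maps $A_n$ of Lemma A.1.1 for these $d_n$ and $\delta_m$.

*Step 4: solution at finite depth.* Fix $N$ and let $\mathcal I$ be the disjoint union of $\mathcal I_1,\ldots,\mathcal I_N$. A point $(e,h)\in E_1\times\cdots\times E_N\times[-1,1]^{\mathcal I}$ determines $y_1,\ldots,y_N$, and hence the distances
$$\Phi_N(s,s')=\Big\|\sum_{n=1}^NA_n\{y_n(s|n)-y_n(s'|n)\}\Big\|,\qquad s,s'\in\Sigma_N .$$
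For $n<N$ and $(s,s')\in\Sigma_n^2$, let $\Phi_n(s,s')$ be the average of $\Phi_N$ over all extensions of the pair. Define
$$F_n(s,s')=\Phi_n(s,s')-\Phi_{n-1}\big(s|(n-1),s'|(n-1)\big)\quad\text{for }m(s,s')<n-L,$$
$$\Lambda_{\{s,s'\}}=\operatorname{cl}\big(h_{\{s,s'\}}+D(s,s')-\Phi_n(s,s')\big)\quad\text{for }\{s,s'\}\in\mathcal I_n .$$
Then $F_n\in U_n$, and $(F_1,\ldots,F_N,\Lambda)$ is continuous and $G_N$-equivariant. By Lemma A.2.1, we can choose $(e,h)$ so that all $F_n$ vanish and $\Lambda=h$.

Let $(g,g')$ be adjustable with first difference $m$. Suppose that $N\ge m+L$ and $\sum_{n>N}2\gamma^n\le\delta_m$. Let $s,s'$ be the restrictions of $g,g'$ to $\Sigma_{m+L}$. The vanishing of the $F_n$ gives
$$\Phi_N(g|N,g'|N)=\Phi_{m+L}(s,s').$$

By (7), $|y_n(g|n)-y_n(g'|n)|=t_n(g,g')$ for every $n\le N$ other than $m+L$. If $h_{\{s,s'\}}=1$, Lemma A.1.1 therefore shows that $\Phi_N(g|N,g'|N)$ is within $2\delta_m$ of $D^+$, so it exceeds $D$. This gives $\Lambda_{\{s,s'\}}<1$, a contradiction. The value $-1$ is excluded in the same way.

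Thus $h_{\{s,s'\}}\in(-1,1)$, and $\Lambda=h$ forces
$$\Phi_N(g|N,g'|N)=D(g,g').\tag{8}$$

*Step 5: passage to the limit.* For fixed $n$ and $s$, the vectors $y_n(s)$ chosen at the different depths $N$ lie in a bounded subset of the fixed space $\mathbb R^{d_n}$. Along a diagonal subsequence of depths, they all converge, say to $\bar y_n(s)$. Put
$$J(g)=\sum_{n\ge1}A_n\bar y_n(g|n).$$
At every depth the $n$th term has norm at most $2\gamma^n$. Hence $J$ is continuous, and (8) passes to the limit. $\square$

### A.4. Encoding the Tree

We now map $K\cup V$ into a suitable $\Gamma$ so that $D$ is proportional to $\gamma^\iota$.

*Step 1: a configuration in Hilbert space.* Put $q=(3/4)^{1/2}$ and $\rho_0=(2/3)^{1/2}$. Let $(\mathbf e_v)_{v\in V}$ be orthonormal. For a branch $x$ and a node $v$ of length $n$, define
$$u(x)=\sum_{k\ge0}q^k\mathbf e_{x|k},\qquad u(v)=\sum_{k<n}q^k\mathbf e_{v|k}+2q^n\mathbf e_v .$$

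Let $x\in K$, let $z\in K\cup V$ be different from $x$, and put $l=|x\wedge z|$. Note that $\sum_{k\ge n}q^{2k}=4q^{2n}$. If $z\not\prec x$, the parts of $u(x)$ and $u(z)$ beyond level $l$ are orthogonal, each with squared norm $3q^{2l}$. If $z\prec x$, the squared distance is $q^{2l}+3q^{2l}$. Thus
$$|u(x)-u(z)|=\sqrt6\,\rho\,q^l,\qquad\rho=\begin{cases}\rho_0,&z\prec x,\\1,&\text{otherwise}.\end{cases}\tag{9}$$

For each node of length $k\ge1$, choose one branch through it. If $z$ has length at least $k$, let $r_k(z)$ be the chosen branch through $z|k$. Otherwise let $r_k(z)=z$. The map $r_k$ has finite range. For $k\le l$ we have $r_k(x)=r_k(z)$. For $k>l$, the pair $(r_k(x),r_k(z))$ has the same $l$ and $\rho$ as $(x,z)$.

*Step 2: random signs.* Given a finite subset of a Hilbert space and $\lambda>0$, there are random signs indexed by its points whose products have expectations $e^{-\lambda|a-a'|}$. To see this, cut the set by random half-spaces to write
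$$|a-a'|=\sum_Bw_B\,|I(a\in B)-I(a'\in B)|,\qquad w_B\ge0,$$
where $B$ runs over its subsets. Start with all signs positive. Independently for each $B$, reverse the signs in $B$ with probability $(1-e^{-\lambda w_B})/2$.

Apply this to the range of $u\circ r_k$, with $\lambda=q^{L+1-k}/(L\sqrt6)$. Let $\Omega_k$ be the resulting finite probability space, and let $\varepsilon_k(z)\in\Gamma_k$ be the sign attached to $u(r_k(z))$. This defines $\varepsilon:K\cup V\to\Gamma$.

For $x,z$ as above, $\varepsilon(x)$ and $\varepsilon(z)$ first differ at $m=l+1$. By (9),
$$\mathbb E\{\varepsilon_k(x)\varepsilon_k(z)\}=\exp(-\rho\,q^{L+m-k}/L),\qquad k\ge m.$$
Substitution in (6) gives $t_{m+i}=\gamma^{m+i}a_i(\rho)$ for $i\ge0$, where $a_i(\rho)>0$ and
$$a_i(\rho)^2=\begin{cases}\tau,&0\le i<L,\\1-(1-\tau)\exp(-\rho\,q^{2L-i}/L),&L\le i\le2L,\\1,&i>2L.\end{cases}$$
Consequently,
$$D(\varepsilon(x),\varepsilon(z))=\gamma^{l+1}\Psi_\rho(\gamma),\qquad\Psi_\rho(\gamma)=\varphi\big((\gamma^ia_i(\rho))_{i\ge0}\big).\tag{10}$$

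*Step 3: choice of parameters.* Take $\tau=4^{-L}$ and restrict $\gamma$ to $[0.9,0.92]$. Comparing fourth powers shows that
$$0.9<\sqrt{\rho_0}<0.92<\sqrt q.$$
Put $\beta=\gamma/\sqrt q$, which is bounded away from 1, and $M_\rho=\gamma^L(\rho q^L/L)^{1/2}$. We claim that, as $L\to\infty$,
$$\sum_{i\ge0}\Big|\frac{\gamma^ia_i(\rho)}{M_\rho}-I(i\ge L)\,\beta^{i-L}\Big|\longrightarrow0,\tag{11}$$
uniformly in $\gamma$ and in $\rho\in\{1,\rho_0\}$.

Replacing $\tau$ by zero changes the sum by at most $(2L+1)2^{-L}/M_\rho$. This tends to zero because $\gamma\sqrt q>0.8$. After that replacement, the normalized term with $i=L+j$, $0\le j\le L$, lies between $e^{-1/(2L)}\beta^j$ and $\beta^j$, since $se^{-s}\le1-e^{-s}\le s$ for $s\ge0$. The terms with $i>2L$ contribute $O(\sqrt L\,\beta^L)$. This proves (11).

Write $\varphi_\beta=\varphi(1,\beta,\beta^2,\ldots)\ge1$. By (11) and Lemma A.1.1(a),
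$$\Psi_\rho(\gamma)/M_\rho=\varphi_\beta+o(1).$$
If the term $i=L$ is replaced by zero, this normalized value becomes $\beta\varphi_\beta+o(1)$. Hence, for large $L$, all pairs $(\varepsilon(x),\varepsilon(z))$ under consideration are adjustable, for every $\gamma$ in the interval.

Furthermore, $\Psi_{\rho_0}/\Psi_1\to\sqrt{\rho_0}$ uniformly. Fix $L$ so large that, in addition, this ratio always lies in $(0.9,0.92)$. The ratio is continuous in $\gamma$, so the intermediate value theorem gives a $\gamma$ with
$$\Psi_{\rho_0}(\gamma)=\gamma\,\Psi_1(\gamma).$$
For this value, (10) becomes
$$D(\varepsilon(x),\varepsilon(z))=\gamma\Psi_1(\gamma)\cdot\gamma^{\iota(x,z)}.$$

Take $J$ from Proposition A.3.1 and set $f=(J\circ\varepsilon)/\{\gamma\Psi_1(\gamma)\}$. Then (1) holds. The range of $f$ is relatively compact because $J(\Gamma)$ is compact. $\square$

## Appendix B. Proof of Proposition 2.1.1

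Write $\eta=\mu\otimes\nu$, and give $\mathscr X\times\mathscr Y$ the maximum norm. The hypothesis says that
$$\theta(R(w,w'))=\eta(R(w,w'))\qquad\text{for }\theta\otimes\theta\text{-almost all }(w,w').\tag{12}$$

*Step 1: a geometric fact.* Choose $N\ge2$ such that, in either space, any $N$ unit vectors include two at distance at most 1. For two such vectors $u,u'$ and $s\ge t\ge0$, we have $\|su-tu'\|\le(s-t)+t=s$. Thus, for any points $a,x_1,\ldots,x_N$ of either space, some $i\ne j$ satisfy
$$\|x_i-x_j\|\le\max(\|x_i-a\|,\|x_j-a\|).\tag{13}$$

We claim that, for some $n$, every sequence $w_1,\ldots,w_n$ contains a triple $i<j<k$ with $w_j\in R(w_i,w_k)$. Otherwise each triple satisfies $d_{ij}>d_{ik}$ in one of the two spaces, where $d$ denotes distance in that space. Color the triple by such a space and by whether $d_{jk}<d_{ij}$ there. For large $n$, Ramsey's theorem gives a monochromatic subsequence, which we label $0,\ldots,N+1$.

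If $d_{jk}<d_{ij}$ throughout, then $d_{ij}>\max(d_{i,N+1},d_{j,N+1})$ for $1\le i<j\le N$. In the other case, $d_{jk}>d_{j,N+1}\ge d_{0j}>d_{0k}$ for $1\le j<k\le N$. Both contradict (13).

By a union bound, iid points from any distribution therefore satisfy $W_3\in R(W_1,W_2)$ with probability at least $c=\binom n3^{-1}$.

*Step 2: a bounded density.* Let $A$ be a Borel set of diameter at most $\delta$ with $\theta(A)>0$, and let $A^\delta$ be its closed $\delta$-neighborhood. Apply Step 1 to $\theta(\cdot\mid A)$. There are $w,w'\in A$ satisfying the equality in (12) with $\theta(R(w,w'))\ge c\,\theta(A)$. Since $R(w,w')\subset A^\delta$, we obtain
$$c\,\theta(A)\le\eta(A^\delta).$$

Partition a compact set $A_0$ by a grid whose cells have diameter $\delta$. The $\delta$-neighborhoods of the cells overlap at most $C$ times, with $C$ independent of $\delta$. Summing gives $c\,\theta(A_0)\le C\eta(A_0^\delta)$. Letting $\delta\to0$ and using regularity, we find that $\theta$ has a bounded density $\psi$ with respect to $\eta$.

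*Step 3: differentiation.* We use the argument of Jessen, Marcinkiewicz, and Zygmund (1935). By the Besicovitch covering theorem for finite-dimensional norms (Federer 1969, Section 2.8) and interpolation, the centered maximal operators of $\mu$ and $\nu$ are bounded on $L^2$. Their composition dominates the maximal operator over products of centered balls. Approximation by continuous functions now shows that, for $\eta$-almost every $(x,y)$, the averages of $\psi$ over $\bar B(x,s)\times\bar B(y,t)$ tend to $\psi(x,y)$ as $\max(s,t)\to0$. Here $s,t\ge0$ range over the radii for which the product has positive measure.

For $\theta$-almost every $w$, each neighborhood of $w$ has positive $\theta$-measure. Moreover, $\theta$-almost every $w'$ satisfies both the equality in (12) and $\eta(R(w,w'))>0$. The latter holds because a distribution function is almost surely positive at its own random variable.

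So there are arbitrarily small products of balls centered at $w$ over which the average of $\psi$ is 1. Hence $\psi=1$ holds $\theta$-almost everywhere. This gives $\theta\le\eta$, and therefore $\theta=\eta$. $\square$

## Appendix C. Proof of Theorem 3.1.1

Write $R(w,w')=B\times B'$ and
$$\xi_l(w,w')=\{I(X_l\in B)-\mu(B)\}\{I(Y_l\in B')-\nu(B')\}.$$
By Theorem 2.1.1(b), for $w\in S_\theta$ this variable has mean zero, and
$$\sqrt n\,(\theta_n-\mu_n\otimes\nu_n)(B\times B')=n^{-1/2}\sum_l\xi_l(w,w')-\sqrt n\,(\mu_n-\mu)(B)\,(\nu_n-\nu)(B').$$
Evaluate at $(W_i,W_j)$ and condition on these observations. Uniformly in $i,j$, the first term has second moment $O(1)$ and the second has second moment $O(1/n)$. Hence
$$T_n=n^{-3}\sum_{i,j,l,l'}\xi_l(W_i,W_j)\,\xi_{l'}(W_i,W_j)+o_P(1).$$

Now subtract from each summand the inner product $\langle\xi_l,\xi_{l'}\rangle$ in $L^2(\theta\otimes\theta)$. The second moment of the resulting normalized sum is $n^{-6}$ times a sum of bounded terms over eight indices, four of which are subscripts of $\xi$. A term vanishes if one of those four indices occurs only once among the eight.

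If this does not happen and there are at least six distinct indices, then those four form two pairs and each remaining index occurs once. Such a term also vanishes, on integrating over $(W_i,W_j)$. Only $O(n^5)$ terms remain, so
$$T_n=\Big\|n^{-1/2}\sum_l\xi_l\Big\|^2_{L^2(\theta\otimes\theta)}+o_P(1).$$
By the central limit theorem in a separable Hilbert space, $T_n$ converges in distribution to $\|\mathbb G\|^2$ for a centered Gaussian element $\mathbb G$. Such an element satisfies $\Pr(\|\mathbb G\|^2<\epsilon)>0$ for every $\epsilon>0$.

It remains to bound $\hat c_n$ from below. By (2), $\mu$ and $\nu$ have atoms $a$ and $b$ with masses in $(0,1)$. Let $N_a$ and $N_b$ be their sample counts, and let $N_{ab}$ count the pairs equal to $(a,b)$ after a uniformly random permutation. Keeping only the terms whose two observations both equal $(a,b)$, the permuted statistic is at least
$$n\Big(\frac{N_{ab}}n\Big)^2\Big(\frac{N_{ab}}n-\frac{N_aN_b}{n^2}\Big)^2 .$$

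Given the data, $N_{ab}$ is hypergeometric. For almost every sample sequence, the displayed variable therefore converges in conditional distribution to a positive multiple of $\chi_1^2$. Thus, for each $\alpha\in(0,1)$, there is a constant $\epsilon>0$ with $\liminf_n\hat c_n>\epsilon$ almost surely. It follows that
$$\limsup_n\Pr(T_n\ge\hat c_n)\le\Pr(\|\mathbb G\|^2\ge\epsilon)<1.\qquad\square$$
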